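# A short derivation of batch sojourn-times in polling systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stable cyclic polling system in which batches arrive according to a Poisson process and may bring customers to several queues at once. Service and switch-over times are independent and have general distributions with finite means, the mean total switch-over time is positive, and each queue is served in order of arrival. Van der Gaast, de Koster and Adan derived the Laplace-Stieltjes transform of the steady-state batch sojourn-time under exhaustive, locally-gated and globally-gated service. We give a shorter proof for all three disciplines. It uses workloads instead of queue lengths and rests on one elementary identity for Poisson arrivals. It also corrects the original expressions, mainly where they neglect the dependence between arrivals at different queues.

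## 1 Introduction

In a polling system one server attends several queues in turn and spends some time moving between them. Often a single request creates work at several queues. A production order may ask for different products, a warehouse order for items at different locations, and a web page for different files. The request is complete only when its last part has been served. The time that this takes is called the *batch sojourn-time*.

Levy and Sidi [10] studied mean waiting times of individual customers under simultaneous arrivals, and van der Mei [11] studied their heavy-traffic behavior. Van der Gaast, de Koster and Adan [1] obtained the Laplace-Stieltjes transform (LST) of the batch sojourn-time. They first find the queue-length distributions at visit epochs and transfer them to service epochs by a relation of Eisenberg [7]. They combine these with the joint law of the past and residual parts of a service or switch-over time. Following Boon et al. [2], they then count the descendants of the customers present, separately for arrivals during visits and during switch-overs. Engels et al. [8] treat batch sojourn-times in a continuous model on a circle.

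The work closest to ours in method is that of Boxma, Ivanovs, Kosiński and Mandjes [4]. For polling systems with correlated Lévy input, they find the joint workload at visit epochs by branching arguments in the spirit of Resing [12], and at arbitrary epochs by the Kella-Whitt martingale [9]. Our Lemma 1 is an elementary case of that martingale identity. The workload formulas of Sections 3.1 and 4.1 are, up to bookkeeping, special cases of results in [4]. We include their short proofs.

The aim of this paper is a simpler proof of the main result of [1], the batch sojourn-time transform. This is Theorem 2 of [1] for exhaustive service, with Theorems 3 and 4 as its gated counterparts. (Numbering refers to the arXiv version.) Our observation is that the conditional LST of the sojourn-time is an exponential function of the workloads, and that one identity both produces this exponential and averages it over the arrival epoch. Service epochs, Eisenberg's relation, past and residual times, and descendants all drop out. Visits and switch-overs are handled together, and no result of [1] is used. Some formulas in [1] need correction, as Remarks 2–4 explain.

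Section 2 describes the model and proves the identity. Sections 3, 4 and 5 treat exhaustive, locally-gated and globally-gated service. Section 6 works out an example, and Section 7 concludes.

## 2 Model description

A server visits $Q_1,\dots,Q_N$, $N\ge2$, in cyclic order. Queue indices are read modulo $N$. Batches arrive at Poisson rate $\lambda$. A batch brings $K_l$ customers to $Q_l$, where $\mathbf K=(K_1,\dots,K_N)\neq\mathbf 0$ has probabilities $\pi(\mathbf k)$ and probability generating function (PGF) $\widetilde K$. A service in $Q_l$ takes time $B_l$, and the switch-over from $Q_l$ to $Q_{l+1}$ takes time $S_l$. Their LSTs are $\widetilde B_l$ and $\widetilde S_l$. Arrival epochs, batch vectors, service times and switch-over times are independent, and each queue is served in order of arrival. With $\rho_l=\lambda E(K_l)E(B_l)$, we assume throughout that

$$\rho=\sum_l\rho_l<1,\qquad 0<E(S)=\sum_lE(S_l)<\infty .$$

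Under *exhaustive* service, a visit $V_l$ lasts until $Q_l$ is empty. Under *locally-gated* service, it covers the customers present in $Q_l$ when it begins. Under *globally-gated* service, it covers those present in $Q_l$ when the latest visit to $Q_1$ began.

Let $T_{\mathbf k}$ be the steady-state time from the arrival of a batch $\mathbf k$ until its last customer leaves, and let $T$ be this time for an arbitrary batch. For $j\le i<j+N$, let $\mathcal K_{j,i}$ be the set of batches with $k_i>0$ and $k_l=0$ for $i<l<j+N$. These are the batches that finish in $Q_i$ when the queues are taken in the order $Q_j,Q_{j+1},\dots$. For fixed $j$ these sets partition the batches. We write $\widetilde K(\,\cdot\mid\mathcal K_{j,i})$ for the conditional PGF.

Given numbers $s_l,\dots,s_m$ with $m-l<N$, let $\mathbf s_{l,m}$ be the vector with these entries at $Q_l,\dots,Q_m$ and zeros elsewhere. It is $\mathbf 0$ if $m<l$. Let $\mathbf u^{j\leftarrow c}$ be the vector $\mathbf u$ with its entry at $Q_j$ replaced by $c$, and put $\widetilde{\mathbf B}(\mathbf u)=(\widetilde B_1(u_1),\dots,\widetilde B_N(u_N))$.

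We draw service times on arrival, so that a batch brings a vector $\mathbf H$ of work to the queues. For $\mathbf u\ge\mathbf 0$ define

$$\phi(\mathbf u)=\lambda E\big(1-e^{-\mathbf u\cdot\mathbf H}\big)=\lambda-\lambda\widetilde K\big(\widetilde{\mathbf B}(\mathbf u)\big).$$

The work arriving in an interval of length $t$ has LST $e^{-t\phi(\mathbf u)}$. Since $\lambda E(H_l)=\rho_l$,

$$\phi(\mathbf 0)=0,\qquad 0\le\partial\phi/\partial u_l\le\rho_l. \tag{1}$$

By contraction, the equation $c=a+\phi(\mathbf u^{j\leftarrow c})$ therefore has exactly one root $c\ge0$ for each $a\ge0$.

Like [1], we use two standard steady-state facts. The mean cycle length is $E(C)=E(S)/(1-\rho)$ [13]. Poisson arrivals see time averages [14], so the state $Z$ found by a batch is independent of that batch, and for bounded $f$,

$$E f(Z)=\frac1{E(C)}\,E\int_{\text{one cycle}}f(Z(t))\,dt. \tag{2}$$

In the following lemma, the filtration is generated by the initial state, all switch-over times, and the arrivals so far.

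**Lemma 1.** *Let $\tau_0\le\tau_1$ be stopping times with $E(\tau_1-\tau_0)<\infty$. Suppose that on $[\tau_0,\tau_1]$ an adapted process $Y\ge0$ decreases at a constant rate $c$, except that it jumps by $\mathbf u\cdot\mathbf H$ when a batch with work $\mathbf H$ arrives. Then*

$$Ee^{-Y(\tau_1)}-Ee^{-Y(\tau_0)}=\big(c-\phi(\mathbf u)\big)\,E\int_{\tau_0}^{\tau_1}e^{-Y(t)}dt .$$

*Proof.* On every path,

$$e^{-Y(\tau_1)}-e^{-Y(\tau_0)}=c\int_{\tau_0}^{\tau_1}e^{-Y(t)}dt-\sum_{\tau_0<t_n\le\tau_1}e^{-Y(t_n-)}\big(1-e^{-\mathbf u\cdot\mathbf H_n}\big),$$

where the $t_n$ are the arrival epochs. The compensation formula for marked Poisson processes [6] says that $E\sum_n h(t_n,\mathbf H_n)=\lambda E\int h(t,\mathbf H)\,dt$ for predictable $h\ge0$, with $\mathbf H$ an independent mark. So the sum has mean $\phi(\mathbf u)E\int_{\tau_0}^{\tau_1}e^{-Y(t)}dt$, which is finite because $Y\ge0$. ∎

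## 3 Exhaustive service

We first describe the workloads during one period of the cycle and then turn to the sojourn-time.

### 3.1 The joint workload distribution

Let $\theta_j$ be the period formed by $S_{j-1}$ and $V_j$. Let $X_l(t)$ be the unfinished work at $Q_l$, with one convention: when $\theta_j$ starts, the switch-over time $S_{j-1}$ is added to $X_j$ as a job at the head of $Q_j$. During $\theta_j$, the coordinate $X_j$ then decreases at unit rate, $\mathbf X$ jumps by $\mathbf H$ at arrivals, and the period ends when $X_j=0$. A period that starts with $X_j=x$ has mean $x/(1-\rho_j)$, so all periods have finite means from any fixed initial state.

Let $G_j(\mathbf u)$ be the steady-state LST of $\mathbf X$ at the end of $\theta_j$, before the next switch-over time is added. At the start of $\theta_j$ the LST of $\mathbf X$ is $\widetilde S_{j-1}(u_j)G_{j-1}(\mathbf u)$. Lemma 1 with $Y=\mathbf u\cdot\mathbf X$ gives

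$$G_j(\mathbf u)-\widetilde S_{j-1}(u_j)G_{j-1}(\mathbf u)=\big(u_j-\phi(\mathbf u)\big)\,E\int_{\theta_j}e^{-\mathbf u\cdot\mathbf X(t)}dt. \tag{3}$$

This identity also determines $G_j$. Indeed, $G_j$ does not depend on $u_j$, so we may choose $u_j$ to make the right-hand side vanish:

$$G_j(\mathbf u)=\widetilde S_{j-1}(c)\,G_{j-1}(\mathbf u^{j\leftarrow c}),\qquad\text{where } c=\phi(\mathbf u^{j\leftarrow c}). \tag{4}$$

By (1), $c\le\rho\max_lu_l$. Hence $N$ iterations of (4), which replace every coordinate once, multiply the largest coordinate by at most $\rho$. The argument of $G$ thus tends to $\mathbf 0$, and $G_j(\mathbf u)$ is the infinite product of the switch-over factors produced by the iteration.

### 3.2 Batch sojourn-time distribution

Fix $\omega>0$ and $j\le i<j+N$. Define $s_i,s_{i-1},\dots,s_j$, in this order, and $\sigma_{j,i}$ by

$$s_l=\omega+\phi(\mathbf s_{l,i-1}),\qquad \sigma_{j,i}=\prod_{l=j}^{i-1}\widetilde S_l(s_{l+1}). \tag{5}$$

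Thus $s_i=\omega$, and each further $s_l$ is the unique root of its equation. We suppress the dependence of $s_l$ on $i$ and $\omega$.

**Proposition 1.** *Suppose that a batch in $\mathcal K_{j,i}$ arrives during $\theta_j$, and that $\mathbf X=\mathbf x$ just after its arrival. Then its sojourn-time has conditional LST $\sigma_{j,i}\,e^{-\mathbf s_{j,i}\cdot\mathbf x}$.*

*Proof.* Let the batch arrive at time $0$. If $i=j$, its sojourn-time is $x_j$ and the claim holds. Otherwise its sojourn-time is $\tau+S_{i-1}+x_i$, where $\tau$ is the end of $\theta_{i-1}$. During $\theta_l$, $j\le l<i$, put

$$Y(t)=\omega t+\mathbf s_{l,i-1}\cdot\mathbf X(t).$$

This process decreases at rate $s_l-\omega=\phi(\mathbf s_{l,i-1})$, so by Lemma 1 the mean of $e^{-Y}$ is the same at both ends of the period. At the end $X_l=0$, so the term $s_lX_l$ can be dropped. If $l<i-1$, adding the independent time $S_l$ to $X_{l+1}$ then multiplies the mean by $\widetilde S_l(s_{l+1})$. Since $Y(0)=\mathbf s_{j,i-1}\cdot\mathbf x$ and $Y(\tau)=\omega\tau$,

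$$Ee^{-\omega\tau}=e^{-\mathbf s_{j,i-1}\cdot\mathbf x}\prod_{l=j}^{i-2}\widetilde S_l(s_{l+1}).$$

Multiplying by $\widetilde S_{i-1}(\omega)e^{-\omega x_i}$ gives the result. ∎

**Theorem 1.** *Consider the model of Section 2 with exhaustive service. For $\omega>0$ let*

$$w_{j,i}=\sigma_{j,i}\,\frac{G_j(\mathbf s_{j,i})-\widetilde S_{j-1}(s_j)\,G_{j-1}(\mathbf s_{j,i})}{s_j-\phi(\mathbf s_{j,i})}. \tag{6}$$

*Then the LSTs of $T_{\mathbf k}$ and $T$ are*

$$\widetilde T_{\mathbf k}(\omega)=\frac1{E(C)}\sum_{j=1}^N\sum_{i=j}^{j+N-1}1_{(\mathbf k\in\mathcal K_{j,i})}\,w_{j,i}\prod_{l=j}^i\widetilde B_l(s_l)^{k_l}, \tag{7}$$

$$\widetilde T(\omega)=\frac1{E(C)}\sum_{j=1}^N\sum_{i=j}^{j+N-1}w_{j,i}\,\pi(\mathcal K_{j,i})\,\widetilde K\big(\widetilde{\mathbf B}(\mathbf s_{j,i})\mid\mathcal K_{j,i}\big). \tag{8}$$

*Proof.* A batch $\mathbf k\in\mathcal K_{j,i}$ changes $\mathbf X$ into $\mathbf X+\mathbf H$, and for this batch $e^{-\mathbf s_{j,i}\cdot\mathbf H}$ has mean $\prod_{l=j}^i\widetilde B_l(s_l)^{k_l}$. By Proposition 1 and (2), arrivals during $\theta_j$ therefore contribute

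$$\frac{\sigma_{j,i}}{E(C)}\,\prod_{l=j}^i\widetilde B_l(s_l)^{k_l}\;E\int_{\theta_j}e^{-\mathbf s_{j,i}\cdot\mathbf X(t)}dt$$

to $\widetilde T_{\mathbf k}(\omega)$. Equation (3) evaluates the integral, because by (5) and (1),

$$s_j-\phi(\mathbf s_{j,i})=\omega+\phi(\mathbf s_{j,i-1})-\phi(\mathbf s_{j,i})\ge(1-\rho_i)\,\omega>0. \tag{9}$$

Summing over $j$ gives (7), and averaging over $\mathbf k$ gives (8). ∎

The proof is now complete. The next two remarks compare the result with [1].

**Remark 1.** In [1] the coefficient $w_{j,i}$ appears as a sum $E(S_{j-1})\widetilde W_i^{(S_{j-1})}+E(V_j)\widetilde W_i^{(V_j)}$ of a switch-over term and a visit term. We can recover each of them. At the beginning of $V_j$ the LST of $\mathbf X$ is $F_j(\mathbf u)=\widetilde S_{j-1}(\phi(\mathbf u))G_{j-1}(\mathbf u)$. Applying Lemma 1 to the two parts of $\theta_j$ gives, with $\mathbf s=\mathbf s_{j,i}$,

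$$\begin{aligned}
E(S_{j-1})\widetilde W_i^{(S_{j-1})}&=\sigma_{j,i}\,G_{j-1}(\mathbf s)\,\frac{\widetilde S_{j-1}(\phi(\mathbf s))-\widetilde S_{j-1}(s_j)}{s_j-\phi(\mathbf s)},\\
E(V_j)\widetilde W_i^{(V_j)}&=\sigma_{j,i}\,\frac{G_j(\mathbf s)-F_j(\mathbf s)}{s_j-\phi(\mathbf s)}.
\end{aligned} \tag{10}$$

To translate the notation, note that $F_j(\mathbf u)$ and $G_j(\mathbf u)$ are the queue-length PGFs at the beginning and end of $V_j$, evaluated at $\widetilde{\mathbf B}(\mathbf u)$. The proof of Proposition 1, run without switch-overs from a single customer in $Q_l$, $l<i$, shows that $\widetilde B_l(s_l)$ is the descendant transform $\widetilde B_{l,i-1}(\omega)$ of [1]. Hence $\widetilde{\mathbf B}(\mathbf s)$ is their $\mathbf B^*_{j,i}$, and $\widetilde S_l(s_{l+1})$ is their $\widetilde S_{l,i-1}(\omega)$.

The first line of (10) is then Proposition 2 of [1]. Their visit term, from [1, Eqs. (9), (25), (26)], becomes

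$$\sigma_{j,i}\,\frac{G_j(\mathbf s)-F_j(\mathbf s)}{\widetilde B_j(\phi(\mathbf s))-\widetilde B_j(s_j)}\cdot\frac{\widetilde B_j(\phi(\mathbf s))-\widetilde B_j(s_j)}{s_j-\phi(\mathbf s)},$$

which cancels to the second line of (10). So (8) is Theorem 2 of [1].

**Remark 2.** Remark 1 gives the symbols of [1] their probabilistic meaning. The recursions offered for computing them, [1, Eqs. (2) and (21)], need correction. They treat the arrivals at other queues as a Poisson stream independent of the busy period of $Q_j$. This amounts to replacing $\phi(\mathbf u^{j\leftarrow c})$ by $\phi(\mathbf u^{j\leftarrow0})+\phi(\mathbf 0^{j\leftarrow c})$, which is valid if every batch joins a single queue, but not in general.

For example, let $N=2$, $\mathbf K=(1,1)$ and $E(B_1)>0$, and let a visit to $Q_1$ begin with one customer there. Nobody joins $Q_2$ during this visit exactly when no batch arrives during the first service. This has probability $\widetilde B_1(\lambda)$. The recursion in [1] gives the busy-period LST at $\lambda$, which is strictly smaller. Equations (4) and (5) are the correct recursions.

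## 4 Locally-gated service

The same steps apply with a different choice of periods and weights.

### 4.1 The joint workload distribution

Now let $\theta_j$ be formed by $V_{j-1}$ and $S_{j-1}$. Let $R(t)$ be the remaining length of the current period, and let $X_l(t)$ be the work waiting for the next visit beginning at $Q_l$. When $\theta_j$ starts, $R$ is set to $X_{j-1}+S_{j-1}$ and $X_{j-1}$ is reset to $0$. During the period, $R$ decreases at unit rate to $0$ and $\mathbf X$ jumps by $\mathbf H$ at arrivals. All periods again have finite means.

Let $G_j$ be the steady-state LST of $\mathbf X$ at the end of $\theta_j$, before the reset. Lemma 1 with $Y=cR+\mathbf u\cdot\mathbf X$, $c\ge0$, gives

$$G_j(\mathbf u)-\widetilde S_{j-1}(c)\,G_{j-1}(\mathbf u^{j-1\leftarrow c})=\big(c-\phi(\mathbf u)\big)\,E\int_{\theta_j}e^{-cR(t)-\mathbf u\cdot\mathbf X(t)}dt. \tag{11}$$

The choice $c=\phi(\mathbf u)\le\rho\max_lu_l$ makes the right-hand side vanish. Iterating the resulting recursion determines $G_j$ as an infinite product, as in Section 3.1.

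### 4.2 Batch sojourn-time distribution

For $\omega>0$ and $j\le i<j+N$, define $s_i,s_{i-1},\dots,s_{j-1}$ and $\sigma_{j,i}$ by

$$s_l=\omega+\phi(\mathbf s_{l+1,i-1}),\qquad\sigma_{j,i}=\prod_{l=j}^{i-1}\widetilde S_l(s_l). \tag{12}$$

Here $s_i=s_{i-1}=\omega$. The subscripts of $s$ are not reduced modulo $N$, so $s_{j-1}$ and $s_{j+N-1}$ may differ.

**Proposition 2.** *Suppose that a batch in $\mathcal K_{j,i}$ arrives during $\theta_j$, and that $(R,\mathbf X)=(r,\mathbf x)$ just after its arrival. Then its sojourn-time has conditional LST $\sigma_{j,i}\,e^{-s_{j-1}r-\mathbf s_{j,i}\cdot\mathbf x}$.*

*Proof.* Let the batch arrive at time $0$. Its sojourn-time is $\tau+x_i$, where $\tau$ is the end of $\theta_i$. During $\theta_l$, $j\le l\le i$, put

$$Y(t)=\omega t+s_{l-1}R(t)+\mathbf s_{l,i-1}\cdot\mathbf X(t).$$

It decreases at rate $s_{l-1}-\omega=\phi(\mathbf s_{l,i-1})$, so Lemma 1 preserves the mean of $e^{-Y}$ over the period. At the end $R=0$. If $l<i$, the work $X_l$ then moves into $R$ and keeps its weight $s_l$, while $S_l$ contributes the factor $\widetilde S_l(s_l)$. Since $Y(\tau)=\omega\tau$, we get $Ee^{-\omega\tau}=\sigma_{j,i}e^{-Y(0)}$. Multiplying by $e^{-\omega x_i}$ gives the result. ∎

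**Theorem 2.** *Consider the model of Section 2 with locally-gated service. For $\omega>0$, formulas (7) and (8) hold with the weights (12) and, writing $\mathbf s=\mathbf s_{j,i}$ and $c=s_{j-1}$,*

$$w_{j,i}=\sigma_{j,i}\,\frac{G_j(\mathbf s)-\widetilde S_{j-1}(c)\,G_{j-1}(\mathbf s^{j-1\leftarrow c})}{c-\phi(\mathbf s)}. \tag{13}$$

*Proof.* By Proposition 2 and (2), formula (7) holds with $w_{j,i}=\sigma_{j,i}E\int_{\theta_j}e^{-cR-\mathbf s\cdot\mathbf X}dt$. Since $c=\omega+\phi(\mathbf s_{j,i-1})$, the bound in (9) gives $c>\phi(\mathbf s)$, and (11) gives (13). Averaging over $\mathbf k$ gives (8). ∎

**Remark 3.** At the end of $V_{j-1}$, the mean of $e^{-cR-\mathbf s\cdot\mathbf X}$ is $\widetilde S_{j-1}(c)\,G_{j-1}(\mathbf s^{j-1\leftarrow\phi(\mathbf s)})$. By Lemma 1, subtracting and adding this value in the numerator of (13) splits $w_{j,i}$ into the switch-over and visit terms of [1, Theorem 3]. As printed, the vector $\mathbf B^G$ in the visit term of [1] also counts customers who join $Q_i$ after the batch. These must be left out, as they are in $\mathbf B^*$.

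## 5 Globally-gated service

Here the whole cycle, starting with $V_1$, is a single period. Let $R$ be its remaining length and $\mathbf X$ the work that has arrived since it began. At the start of a cycle, $R$ is set to $\sum_l(X_l+S_l)$ and $\mathbf X$ is reset to $\mathbf 0$. If $\widetilde C$ is the LST of the cycle length, then $\mathbf X$ has LST $\widetilde C(\phi(\mathbf u))$ at the end of a cycle. This gives the familiar recursion (compare [5])

$$\widetilde C(\omega)=\widetilde C\big(\phi(\omega,\dots,\omega)\big)\prod_{l=1}^N\widetilde S_l(\omega).$$

It determines $\widetilde C$ by iteration, since $\phi(\omega,\dots,\omega)\le\rho\omega$.

**Theorem 3.** *Consider the model of Section 2 with globally-gated service. For $\omega>0$ put $s_1=\dots=s_N=\omega$, $c_i=\omega+\phi(\mathbf s_{1,i-1})$ and*

$$w_i=\frac{\widetilde C(\phi(\mathbf s_{1,i}))-\widetilde C(c_i)}{c_i-\phi(\mathbf s_{1,i})}\prod_{l=1}^{i-1}\widetilde S_l(\omega).$$

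*Then $\widetilde T_{\mathbf k}(\omega)=w_i\prod_{l=1}^i\widetilde B_l(\omega)^{k_l}/E(C)$ for $\mathbf k\in\mathcal K_{1,i}$, and*

$$\widetilde T(\omega)=\frac1{E(C)}\sum_{i=1}^Nw_i\,\pi(\mathcal K_{1,i})\,\widetilde K\big(\widetilde{\mathbf B}(\mathbf s_{1,i})\mid\mathcal K_{1,i}\big).$$

*Proof.* Let a batch in $\mathcal K_{1,i}$ arrive at time $0$, leaving the state $(r,\mathbf x)$. Its sojourn-time is $r+\sum_{l<i}(X_l(r)+S_l)+x_i$, with $X_l(r)$ read before the reset and the $S_l$ taken from the next cycle. Its conditional LST is therefore $e^{-c_ir-\mathbf s_{1,i}\cdot\mathbf x}\prod_{l<i}\widetilde S_l(\omega)$.

Apply Lemma 1 over one cycle to $Y=c_iR+\mathbf s_{1,i}\cdot\mathbf X$. The mean of $e^{-Y}$ is $\widetilde C(c_i)$ at the start and $\widetilde C(\phi(\mathbf s_{1,i}))$ at the end, and $c_i>\phi(\mathbf s_{1,i})$ as in (9). So $E\int e^{-Y}dt$ is the fraction in $w_i$. Now use (2) and average over the work of the batch, as in Theorem 1. ∎

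**Remark 4.** This is Theorem 4 of [1], except that the denominator there is $\omega-\phi(\mathbf s_{i,i})$. The two denominators agree if every batch joins a single queue. In general they differ, because $\phi$ is not additive over the queues.

## 6 A symmetrical system with two queues

As a check, we take the example of [1, Section 6.1] with exhaustive service. Here $N=2$ and $\mathbf K=(1,1)$. Service times are exponential with mean $b$ and LST $\widetilde B$, and each switch-over time is exponential with mean $d$ and LST $\widetilde S$. Put $p=\lambda b=\rho/2$.

By symmetry, $G_1(\mathbf u)=g(u_2)$ and $G_2(\mathbf u)=g(u_1)$ for a single function $g$. With $h=\widetilde Sg$, recursion (4) reads $g(\omega)=h(v)$, where $v=\phi(v,\omega)$. Theorem 1 gives

$$\widetilde T(\omega)=\frac{2\,\widetilde S(\omega)\widetilde B(\omega)\widetilde B(s_1)}{E(C)}\cdot\frac{h(v)-h(s_1)}{s_1-\phi(s_1,\omega)},\qquad s_1=\omega+\phi(s_1,0).$$

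Near the origin, $\phi(x,y)=p(x+y)-pb(x^2+xy+y^2)+\cdots$. Writing $h(x)=1-mx+Mx^2+\cdots$ and comparing coefficients in $h(\omega)=\widetilde S(\omega)h(v)$ yields

$$m=\frac{(1-p)d}{1-2p},\qquad\frac Mm=\frac{(1-p)^3d+p(1-p+p^2)b}{(1-p)(1-2p)}.$$

Expanding $\widetilde T$ to first order then gives

$$E(T)=d+b+\frac b{1-p}+\frac{2pb}{(1-p)^2}+\frac{1+p}{1-p}\cdot\frac Mm=\frac{(2+\rho^2/4)\,b+(2-\rho-\rho^2/4)\,d}{1-\rho}.$$

This agrees with the value that [1] obtains by Mean Value Analysis, a method that does not use the recursions discussed in Remark 2.

## 7 Conclusion and further research

For all three disciplines, one identity yields the batch sojourn-time transform. When the weights make its right-hand side vanish, it gives the workload at visit epochs and the conditional sojourn-time. Otherwise it gives the average over the arrival epoch.

We have not revisited the Mean Value Analysis of [1] or its queue-length identity [1, Theorem 1]. A general balance argument for identities of the latter kind is given in [3]. A natural next step is to carry the present argument over to systems in which the discipline varies between queues, and to the continuous model of [8].
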